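# Multiscale Dependence over Networks: Short Proofs and Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally stationary wavelet processes on networks (Net-LSW) describe dependence that changes with time and scale and is constrained by a known graph. The main results of Jiménez-Varón, Knight & Nunes (2026) identify absent edges with zeros of the inverse wavelet spectrum and assert consistency of network-constrained estimation. We give short, self-contained proofs of the zero-pattern equivalence and of subprocess-based consistency, the latter with a sharper rate and fewer assumptions. Two further parts of their results, on the graph of regression residuals and on the projection estimator, are false as stated, as a stationary three-node example shows. We recover both conclusions under the original hypotheses by changing one construction in each. The main device is a finite filter whose lagged products receive, in expectation, exactly no contribution from coarser scales.

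*Keywords:* covariance selection; graphs; local stationarity; wavelets

# 1 Introduction

Time series recorded at the nodes of a network often depend on one another in ways that drift over time and differ between short and long horizons. Local stationarity (Dahlhaus 1997) makes such dependence estimable. Its wavelet form is due to Nason et al. (2000), with bivariate and multivariate versions by Sanderson et al. (2010) and Park et al. (2014).

Graphical models for time series originate in the Fourier domain, where conditional uncorrelatedness corresponds to zeros of the inverse spectral density (Dahlhaus 2000). Basu & Subba Rao (2023) treat nonstationary series, and Peruzzi (2026) identifies Gaussian processes whose conditional structure is governed by a precision matrix.

Jiménez-Varón, Knight & Nunes (2026), henceforth JKN, join these two lines of work through the Net-LSW process. Their main results have a structural half and an estimation half, each with two parts.

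* **(S1)** Absent edges are exactly the zeros, at all scales and times, of the inverse wavelet spectrum, or equivalently of the partial coherence (JKN Proposition 4.2).
* **(S2)** The network is also the graph obtained by regressing each pair of series on the remaining series (first sentence of JKN Proposition 4.2, via their Proposition 4.1).
* **(C1)** The smoothed periodogram of each latent subprocess is consistent, and its network-constrained fit exists, is unique and is consistent (JKN Propositions 5.2 and 5.3).
* **(C2)** Consistency persists, also for coherence and partial coherence, when wavelet projections of the data replace the subprocesses (JKN Propositions 5.4 and 5.5 and Corollary 5.1).

Our first contribution is a simpler proof of (S1) and (C1) at full strength. To our knowledge, the proofs of JKN are the only ones available. Part (S1) needs only a diagonal rescaling, already implicit in their Remark 1, and none of their block decompositions of quadratic forms. For (C1), finite-range dependence replaces their fourth-moment expansion and summability assumption, and improves the rate. One trace identity replaces their Lagrangian calculations and the appeal to maximum likelihood theory.

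Our second contribution concerns (S2) and (C2). **We do not prove these as printed, because both are false.** We obtain the conclusion of (S2) by regressing on the innovations of the remaining nodes. We obtain the conclusion of (C2), with a better rate and a weaker bandwidth condition, by replacing the projection with a different filter of the observed data. Neither repair adds an assumption on the process.

Spectral estimation from observed data is classically carried out by inverting the wavelet inner product matrix (Nason et al. 2000, Park et al. 2014). Our route avoids that matrix and the theory of its inverse. Apart from the basic properties of discrete wavelets and elementary linear algebra, the only result we import is the Gaussian fourth-moment formula.

Section 2 recalls the model and Section 3 constructs the filter. Sections 4 and 5 give the structural and estimation results, and Section 6 gives the counterexample. All proofs appear in the Supplementary Material at the end of the article.

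# 2 Background

## 2.1 Network and Wavelet Notation

The network $\mathcal G=(\mathcal N,\mathcal E)$ is known and has $n$ nodes. Matrix norms are Frobenius norms unless stated otherwise. For a finitely supported sequence $v$, write $v[x]=\sum_t v(t)x^t$.

Let $h$ and $g$ be the real low- and high-pass filters of a compactly supported orthonormal wavelet (Daubechies 1992). For $|x|=1$ they satisfy

$$|h[x]|^2+|h[-x]|^2=2,\qquad |g[x]|=|h[-x]|,\qquad h[1]=\sqrt2. \tag{1}$$

The discrete wavelets of Nason et al. (2000) are defined by

$$\phi_j[x]=\prod_{i=0}^{j-1}h[x^{2^i}],\qquad \psi_j[x]=\phi_{j-1}[x]\,g[x^{2^{j-1}}],\qquad j\ge1, \tag{2}$$

with $\phi_0[x]=1$. Each $\psi_j$ has unit $\ell^2$ norm and is supported in $|t|\le c2^j$, where $c$ depends only on the filters. Put

$$\Psi_j(\tau)=\sum_t\psi_j(t)\psi_j(t+\tau),\qquad \kappa_j=\sum_\tau\Psi_j(\tau)^2 .$$

Then $|\Psi_j(\tau)|\le\Psi_j(0)=1$. The constant $\kappa_j$ is denoted $A_{j,j}$ in JKN.

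## 2.2 Review of the Net-LSW Model

**Definition 2.1 (Net-LSW process; JKN).** A Net-LSW process over $\mathcal G$ has the mean-square representation

$$X_t=\sum_{j\ge1}X_{j,t},\qquad X_{j,t}=\sum_{k\in\mathbb Z}\psi_j(t-k)\,W_j(k/T)\,\xi_{j,k},\qquad 0\le t<T,$$

where

* the matrices $W_j(z)$ are diagonal, with $L_j$-Lipschitz entries and $\sum_j2^jL_j<\infty$;
* the innovations $\xi_{j,k}\sim N_n(0,\Lambda_j(k/T))$ are independent, and each $\Lambda_j$ is a Lipschitz function whose values are invertible correlation matrices;
* for $p\ne q$, we have $(p,q)\notin\mathcal E$ if and only if $[\Lambda_j(z)^{-1}]_{p,q}=0$ for all $j$ and $z\in(0,1)$.

We call $\{X_{j,t}\}_t$ the *scale-$j$ subprocess*.

**Remark 1 (Edge convention).** The last condition is JKN Property 3.2, read as an equivalence. Claim (S1) requires this reading, since otherwise $\Lambda_j=I$ would be allowed on every network. The estimation results use only that absent edges give zeros.

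The wavelet spectrum and local covariance are

$$S_j(z)=W_j(z)\Lambda_j(z)W_j(z),\qquad C(z,\tau)=\sum_{j\ge1}S_j(z)\Psi_j(\tau),$$

where, as usual, the local variance $C(z,0)$ is finite. The vectors $Z_{j,k}=W_j(k/T)\xi_{j,k}$ are independent with law $N_n(0,S_j(k/T))$, and each $S_j$ is Lipschitz on bounded intervals. Throughout, a *local* quantity at $z$ is that of the stationary process obtained by freezing all parameters at $z$.

As in JKN, $S_j(z)$ is assumed invertible whenever a result involves the precision matrix $\Theta_j(z)=S_j(z)^{-1}$. Coherence and partial coherence are

$$\rho_j^{(p,q)}=\frac{S_j^{(p,q)}}{\big(S_j^{(p,p)}S_j^{(q,q)}\big)^{1/2}},\qquad 
\eta_j^{(p,q)}=-\frac{\Theta_j^{(p,q)}}{\big(\Theta_j^{(p,p)}\Theta_j^{(q,q)}\big)^{1/2}}. \tag{3}$$

# 3 Exact Separation of Scales

Both repairs rest on the following fact, proved in Section A. It is not needed for (S1) or (C1).

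**Proposition 3.1 (Separating filter).** *For each $j\ge1$ there are a finite real filter $b_j$ and an integer lag $u_j$ such that the filtered wavelets $f_{j\ell}=b_j*\psi_\ell$ satisfy*

$$f_{j\ell}(t)f_{j\ell}(t+u_j)=0\quad\text{for all }t\text{ and all }\ell>j, \tag{4}$$

*while the numbers $\alpha_{j\ell}=\sum_t f_{j\ell}(t)f_{j\ell}(t+u_j)$ satisfy $\alpha_{jj}\neq0$.*

The filter moves every coarser wavelet onto the lattice $2^j\mathbb Z$, and the lag is chosen off that lattice. The construction uses a product over roots of unity, a familiar device in multirate filtering (see Vaidyanathan 1993). For other uses of the two-scale structure in this setting, see Eckley & Nason (2005).

As a by-product we recover the linear independence theorem of Nason et al. (2000).

**Corollary 3.1.** *If $\sum_\ell|s_\ell|<\infty$ and $\sum_\ell s_\ell\Psi_\ell(\tau)=0$ for every $\tau$, then every $s_\ell$ is zero.*

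# 4 The Network as a Partial Correlation Graph

The proofs for this section are in Section B. We assume that all spectra are invertible. Fix nodes $p\ne q$, list them first, and partition

$$S_j=\begin{bmatrix}A_j&B_j\\B_j^\top&D_j\end{bmatrix},\qquad K_j=B_jD_j^{-1},\qquad \Sigma_j=A_j-B_jD_j^{-1}B_j^\top,$$

where $A_j$ is $2\times2$ and $z$ is suppressed. Superscripts $pq$ and $-pq$ select the pair and the remaining nodes.

**Definition 4.1 (Residual processes).** The *series residual*, used by JKN, and the *innovation residual* are respectively

$$\epsilon_t=X_t^{pq}-\operatorname{Proj}\big(X_t^{pq}\mid X_t^{-pq}\big),\qquad
\epsilon_t^\circ=X_t^{pq}-\operatorname{Proj}\big(X_t^{pq}\mid \xi_{j,k}^{-pq}:j\ge1,\ k\in\mathbb Z\big).$$

Their local covariances are denoted by $C^\epsilon(z,\tau)$ and $C^\circ(z,\tau)$.

**Proposition 4.1 (Structural equivalence).** *For a Net-LSW process, the following are equivalent:*

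1. *$(p,q)\notin\mathcal E$;*
2. *$\Theta_j^{(p,q)}(z)=0$ for all $j,z$;*
3. *$\eta_j^{(p,q)}(z)=0$ for all $j,z$;*
4. *$C^\circ(z,\tau)$ is diagonal for all $z,\tau$.*

The equivalence of 1–3 is (S1). Claim (S2) is the equivalence of 1 and 4 with $C^\epsilon$ in place of $C^\circ$. The next result gives the exact difference between the two residuals.

**Proposition 4.2 (Spectrum of the series residual).** *We have $C^\epsilon(z,\tau)=\sum_jS_j^\epsilon(z)\Psi_j(\tau)$, where*

$$S_j^\epsilon=\Sigma_j+(K-K_j)D_j(K-K_j)^\top,\qquad K=\Big(\sum_\ell B_\ell\Big)\Big(\sum_\ell D_\ell\Big)^{-1}. \tag{5}$$

*Hence $S_j^\epsilon=\Sigma_j$ for every $j$, as asserted in JKN Proposition 4.1, if and only if $K_j$ does not depend on $j$. In that case $C^\epsilon=C^\circ$.*

For example, (S2) holds as printed when, at each $z$, the matrices $S_j(z)$ are scalar multiples of one another.

# 5 Network-Constrained Estimation

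The proofs for this section are in Section C. As in JKN, the statements concern a fixed network, scale $j$ and time $z\in(0,1)$, and constants may depend on all three. Take any integer bandwidth $M\to\infty$ with $M/T\to0$, and set

$$\mathcal I=\{t:|t-\lfloor zT\rfloor|\le M\},\qquad r_T=M^{-1/2}+M/T.$$

For large $T$, all time points used below lie in $\{0,\dots,T-1\}$.

## 5.1 Estimation from the Subprocesses

The subprocess estimator of JKN, which builds on Wu et al. (2026), is

$$\widehat S_j(z)=\frac1{\kappa_j|\mathcal I|}\sum_{t\in\mathcal I}d_{j,t}d_{j,t}^\top,\qquad d_{j,t}=\sum_sX_{j,s}\psi_j(s-t). \tag{6}$$

**Proposition 5.1 (Consistency from subprocesses).** *For every Net-LSW process, $\mathbb E\|\widehat S_j(z)-S_j(z)\|^2=\mathcal O(r_T^2)$.*

This implies the rate $M^{-1/2}\vee(M/T)^{1/2}$ of JKN Proposition 5.2.

## 5.2 Estimation from the Observed Process

The subprocesses are latent. To work with the data, put $Y_{j,t}=\sum_sb_j(s)X_{t-s}$ and define, recursively in $j$,

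$$Q_j=\frac1{2|\mathcal I|}\sum_{t\in\mathcal I}\big(Y_{j,t}Y_{j,t+u_j}^\top+Y_{j,t+u_j}Y_{j,t}^\top\big),\qquad
\overline S_j(z)=\frac1{\alpha_{jj}}\Big(Q_j-\sum_{\ell<j}\alpha_{j\ell}\overline S_\ell(z)\Big). \tag{7}$$

**Proposition 5.2 (Consistency from observations).** *If $\sum_\tau|C^{(p,p)}(z,\tau)|<\infty$ for each node $p$, then $\mathbb E\|\overline S_j(z)-S_j(z)\|^2=\mathcal O(r_T^2)$.*

The summability condition is among the hypotheses of JKN Proposition 5.5. That proposition also requires $M=o(\sqrt T)$ and states the weaker rate $M^{-1/2}\vee(2^{-j}MT^{-1/2})^{1/2}$.

**Remark 2 (Haar wavelets).** For Haar wavelets, $(1-x)\psi_\ell[x]=2^{-\ell/2}(1-x^{2^{\ell-1}})^2$. Proposition 3.1 therefore holds with $b_j[x]=1-x$ and $u_j=2^{j-1}$, and the only nonzero coefficients are $\alpha_{jj}=-2^{2-j}$ and $\alpha_{j,j-1}=2^{1-j}$. Thus $Q_j$ is a local autocovariance of first differences, and

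$$\overline S_j=\tfrac12\overline S_{j-1}-2^{j-2}Q_j,\qquad \overline S_0=0.$$

McGonigle et al. (2022) also difference before estimating a wavelet spectrum, in order to remove a trend.

## 5.3 The Constrained Fit

Let $\mathcal S_{\mathcal G}$ be the space of symmetric matrices whose off-diagonal entries vanish outside $\mathcal E$. For $V\succ0$, define

$$F(V)=\arg\max\{\log\det\Theta-\operatorname{tr}(V\Theta):\ \Theta\in\mathcal S_{\mathcal G},\ \Theta\succ0\}.$$

This is the covariance selection problem that JKN write in Lagrangian form in their equation (24).

**Proposition 5.3 (Existence, uniqueness and stability).** *For $V\succ0$, the maximizer $\Theta=F(V)$ exists and is unique. Among positive definite elements of $\mathcal S_{\mathcal G}$, it is characterized by*

$$\operatorname{tr}\{(\Theta^{-1}-V)U\}=0\quad\text{for all }U\in\mathcal S_{\mathcal G}. \tag{8}$$

*If $V'\succ0$ and $\delta=\|\Theta^{1/2}(V'-V)\Theta^{1/2}\|<1$, then*

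$$\|\Theta^{-1/2}F(V')\Theta^{-1/2}-I\|\le\frac{\delta}{1-\delta}. \tag{9}$$

The first part is classical (Dempster 1972, Lauritzen 1996), and (9) is the log-determinant case of a standard bound for self-concordant functions (Nesterov 2004, Section 4.1). We prove both directly.

**Corollary 5.1 (Consistency of all network quantities).** *Let $V_T=\widehat S_j(z)$, or let $V_T=\overline S_j(z)$ under the hypothesis of Proposition 5.2. Put $\Theta^*=F(V_T)$ if $V_T\succ0$, and $\Theta^*=I$ otherwise. Let $S^*=(\Theta^*)^{-1}$, and obtain $\rho^*,\eta^*$ from (3). Then $\mathbb P(V_T\succ0)\to1$, the matrix $\Theta^*$ vanishes on every absent edge, and*

$$\Theta^*-\Theta_j(z),\qquad S^*-S_j(z),\qquad \rho^*-\rho_j(z),\qquad \eta^*-\eta_j(z)$$

*are all $\mathcal O_P(r_T)$.*

This completes (C1) and the repaired (C2). The choice $M\asymp T^{2/3}$ gives the rate $T^{-1/3}$.

# 6 A Three-Node Counterexample

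We now show that (S2) and (C2) had to be changed. The projection estimator $\widetilde S_j$ of JKN is (6) with $X_{j,t}$ replaced by $2^{-j}\sum_s\Psi_j(t-s)X_s$. Take the path with edges $(1,3)$ and $(2,3)$, and the time-constant spectra

$$S_1=\tfrac12R(1),\qquad S_j=2^{-j}R(-1)\quad(j\ge2),\qquad 
R(s)=\begin{bmatrix}2&1&s\\1&2&s\\s&s&1\end{bmatrix}. \tag{10}$$

**Proposition 6.1.** *For every wavelet in Section 2.1, (10) defines a Net-LSW process on this path whose process and subprocess covariances are uniformly absolutely summable. Nevertheless:*

1. *the series residuals of the non-adjacent nodes $1$ and $2$ have covariance $1$ at lag zero;*
2. *$\widetilde S_1(z)$ is inconsistent, as are the network-constrained coherence and partial coherence computed from it.*

The proof is in Section D. For Haar wavelets it gives the following values.

| Quantity | True value | Limit of the JKN estimator |
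|---|---|---|
| $S_1$ | $\frac12R(1)$ | $\frac5{12}R(\frac34)$ |
| $\rho_1^{(1,3)}$ | $1/\sqrt2$ | $3/(4\sqrt2)$ |
| $\eta_1^{(1,3)}$ | $1/\sqrt3$ | $3/\sqrt{41}$ |

**Remark 3 (Other readings of the residual).** At lag zero, $C^\epsilon$ equals the Schur complement in JKN Remark 4, so the example covers that definition too. Section D also shows that regressing on the whole series at node 3 leaves a nonzero covariance.

**Remark 4 (Location of the errors).** Section B.1 of JKN applies linear independence of the $\Psi_j(\tau)$ to coefficients that themselves depend on $\tau$, through their vector $\mathbf x$. Their Section C.4 uses a mean-square error of order $T^{-1}$ between projected and true coefficients. In (10), away from the boundary, this error is positive and independent of $T$.

Their simulations are compatible with a persistent bias. In their supplementary Table 1 (Scenario 3, $n=5$, $j=3$), the squared bias of the projection estimator is .01890, .01937 and .01812 for $T=512,1024,2048$. With the true subprocesses it stays below .0004.

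# 7 Discussion

The Net-LSW constraint acts on each scale separately, and within one scale both the graph equivalence and consistency are elementary. The two failures arise when scales are added together, since regression does not commute with summation and compactly supported wavelets overlap in frequency.

Our estimation results are asymptotic and hold at fixed scale and dimension. The estimator (7) need not be positive definite in finite samples, and the general filter $b_j$ has length of order $4^j$. We make no claim that it outperforms existing estimators in practice. The proof of Corollary 5.1 applies to any consistent symmetric input, with that input's rate.

# Supplementary Material

## A Proofs for Section 3 (Separation of Scales)

*Proof of Proposition 3.1.* Let $N=2^j$ and

$$b_j[x]=\prod_{\zeta^N=1,\ \zeta\ne1}\phi_j[\zeta x].$$

The coefficients are real because this set of roots is closed under conjugation. The nonzero Laurent polynomial $P[x]=b_j[x]\phi_j[x]$ is invariant under $x\mapsto e^{2\pi i/N}x$, so it contains only powers of $x^N$. For $\ell>j$, (2) gives

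$$f_{j\ell}[x]=P[x]\,\psi_{\ell-j}[x^N].$$

Thus $f_{j\ell}$ is supported on $N\mathbb Z$, and (4) holds for every lag outside $N\mathbb Z$.

It remains to find such a lag at which the autocorrelation of $f_{jj}$ is nonzero. Suppose there is none. The autocorrelations are the Fourier coefficients of $|f_{jj}[x]|^2$ on the unit circle, so this function is invariant under $x\mapsto e^{2\pi i/N}x$. With $y=x^{N/2}$, equations (1) and (2) give, except at finitely many points,

$$|f_{jj}[x]|=|P[x]|\,\frac{|h[-y]|}{|h[y]|}.$$

The rotation fixes $P$ and sends $y$ to $-y$. Hence $|h[y]|=|h[-y]|$, on the whole circle by continuity. This contradicts $h[1]=\sqrt2$ and $h[-1]=0$. □

*Proof of Corollary 3.1.* Expanding the convolution gives the finite sum $\alpha_{j\ell}=\sum_{t,t'}b_j(t)b_j(t')\Psi_\ell(u_j+t-t')$. The hypothesis and (4) therefore yield $\sum_{\ell\le j}\alpha_{j\ell}s_\ell=0$ for every $j$. Since $\alpha_{jj}\ne0$, induction gives $s_j=0$. □

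## B Proofs for Section 4 (Partial Correlation Graph)

*Proof of Proposition 4.1.* Since $W_j$ is diagonal and invertible,

$$\Theta_j^{(p,q)}=\frac{[\Lambda_j^{-1}]_{p,q}}{W_j^{(p,p)}W_j^{(q,q)}}.$$

Together with (3), this proves the equivalence of 1–3.

For 4, freeze the parameters at $z$. By independence across $(j,k)$, the projection acts term by term:

$$\epsilon_t^\circ=\sum_{j,k}\psi_j(t-k)\big(Z_{j,k}^{pq}-K_jZ_{j,k}^{-pq}\big),\qquad\text{so}\qquad C^\circ(z,\tau)=\sum_j\Sigma_j(z)\Psi_j(\tau).$$

The $\Sigma_j$ are summable because $0\preceq\Sigma_j\preceq A_j$. By Corollary 3.1, statement 4 holds exactly when every $\Sigma_j(z)$ is diagonal. By block inversion, $\Sigma_j^{-1}$ is the leading $2\times2$ block of $\Theta_j$, so this is statement 2. □

*Proof of Proposition 4.2.* As $C(z,0)=\sum_jS_j$, the frozen residual is $\epsilon_t=[I,\,-K]X_t$. Its spectra are $[I,\,-K]S_j[I,\,-K]^\top$, and completing the square gives (5). Because $D_j\succ0$, the extra term vanishes exactly when $K_j=K$. Finally, if all $K_j$ equal some $K'$, then $B_j=K'D_j$ for every $j$, and so $K=K'$. □

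## C Proofs for Section 5 (Estimation)

### C.1 Proof of Proposition 5.1

We have $d_{j,t}=\sum_k\Psi_j(t-k)Z_{j,k}$, a finite moving average of independent vectors. Since $S_j$ is locally Lipschitz, uniformly for $t\in\mathcal I$,

$$\mathbb E\,d_{j,t}d_{j,t}^\top=\sum_k\Psi_j(t-k)^2S_j(k/T)=\kappa_jS_j(z)+\mathcal O(M/T).$$

The $d_{j,t}$ are Gaussian with bounded covariances, so the entries of $d_{j,t}d_{j,t}^\top$ have bounded variances. Terms more than $4c2^j$ apart are independent. Each entry of their average therefore has variance $\mathcal O(1/M)$. □

### C.2 Proof of Proposition 5.2

By induction in (7), it suffices to show that $Q_j$ estimates $\sum_{\ell\le j}\alpha_{j\ell}S_\ell(z)$ with bias $\mathcal O(M/T)$ and entrywise variance $\mathcal O(1/M)$.

**Expectation.** We have $Y_{j,t}=\sum_{\ell,k}f_{j\ell}(t-k)Z_{\ell,k}$. By independence and (4), uniformly for $t\in\mathcal I$,

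$$\mathbb E\,Y_{j,t}Y_{j,t+u_j}^\top=\sum_{\ell\le j}\sum_kf_{j\ell}(t-k)f_{j\ell}(t+u_j-k)S_\ell(k/T)=\sum_{\ell\le j}\alpha_{j\ell}S_\ell(z)+\mathcal O(M/T).$$

The last step uses only the local Lipschitz continuity of $S_1,\dots,S_j$.

**Variance.** We first show that the covariance matrix of $(X_0^{(p)},\dots,X_{T-1}^{(p)})$ has operator norm bounded in $T$. For a unit vector $v\in\mathbb R^T$, put $v_{\ell,k}=\sum_tv_t\psi_\ell(t-k)$. Then, uniformly in $v$, $\ell$ and $T$,

$$e_\ell:=\sum_kv_{\ell,k}^2=\sum_{s,t}v_sv_t\Psi_\ell(s-t)\le\sum_{|\tau|<T}|\Psi_\ell(\tau)|=\mathcal O(\min\{2^\ell,T\}).$$

If $v_{\ell,k}\ne0$, then $|k/T-z|\le1+c2^\ell/T$. Consequently

$$\operatorname{var}\Big(\sum_tv_tX_t^{(p)}\Big)=\sum_{\ell,k}W_\ell^{(p,p)}(k/T)^2v_{\ell,k}^2
\le2\sum_\ell S_\ell^{(p,p)}(z)e_\ell+2\sum_\ell L_\ell^2(1+c2^\ell/T)^2e_\ell .$$

The first sum on the right equals $\sum_{s,t}v_sv_tC^{(p,p)}(z,s-t)$, which is at most $\sum_\tau|C^{(p,p)}(z,\tau)|$. The second is $\mathcal O(\sum_\ell4^\ell L_\ell^2)$, which is finite because $\sum_\ell2^\ell L_\ell<\infty$. This proves the bound.

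Now let $U=(Y_{j,t}^{(p)})_{t\in\mathcal I}$ and $V=(Y_{j,t+u_j}^{(q)})_{t\in\mathcal I}$. Convolution with $b_j$ has operator norm at most $\sum_s|b_j(s)|$. Hence the covariance matrices $\Omega_{UU}$ and $\Omega_{VV}$ have bounded operator norm, and by Cauchy–Schwarz so does the cross-covariance $\Omega_{UV}$.

For centred jointly Gaussian variables, Isserlis (1918) gives

$$\operatorname{cov}(U_sV_s,U_tV_t)=\mathbb E(U_sU_t)\,\mathbb E(V_sV_t)+\mathbb E(U_sV_t)\,\mathbb E(U_tV_s).$$

Summing over $s,t\in\mathcal I$,

$$\operatorname{var}(U^\top V)=\operatorname{tr}(\Omega_{UU}\Omega_{VV})+\operatorname{tr}(\Omega_{UV}^2)=\mathcal O(|\mathcal I|).$$

Each entry of $Q_j$ is the mean of two terms of the form $U^\top V/|\mathcal I|$, so it has variance $\mathcal O(1/M)$. □

### C.3 Proof of Proposition 5.3

Let $\lambda>0$ be the least eigenvalue of $V$. The objective is at most $\sum_i(\log\theta_i-\lambda\theta_i)$, where the $\theta_i$ are the eigenvalues of $\Theta$. It therefore tends to $-\infty$ if any $\theta_i$ tends to $0$ or $\infty$. Since $I$ is feasible, a maximizer exists. Strict concavity makes it unique and characterizes it by the first-order condition (8).

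Let $\Theta'=F(V')$. Apply (8) to both problems with $U=\Theta'-\Theta$, and subtract:

$$\operatorname{tr}\{(\Theta^{-1}-\Theta'^{-1})(\Theta'-\Theta)\}=\operatorname{tr}\{(V-V')(\Theta'-\Theta)\}.$$

Let $\mu_i>-1$ be the eigenvalues of $\Delta=\Theta^{-1/2}\Theta'\Theta^{-1/2}-I$. The left side equals $\sum_i\mu_i^2/(1+\mu_i)$, which is at least $\|\Delta\|^2/(1+\|\Delta\|)$. The right side is at most $\delta\|\Delta\|$ by Cauchy–Schwarz. Thus $\|\Delta\|\le\delta(1+\|\Delta\|)$, which is (9). □

### C.4 Proof of Corollary 5.1

Propositions 5.1 and 5.2 give $V_T-S_j(z)=\mathcal O_P(r_T)$, so $V_T\succ0$ with probability tending to one. Since $\Theta_j=W_j^{-1}\Lambda_j^{-1}W_j^{-1}\in\mathcal S_{\mathcal G}$, condition (8) gives $F(S_j(z))=\Theta_j(z)$. Inequality (9) then yields $\Theta^*-\Theta_j(z)=\mathcal O_P(r_T)$. The other three quantities are smooth functions of a positive definite precision matrix, so they inherit the rate. □

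## D Proof for Section 6 (Counterexample)

*Proof of Proposition 6.1.*

**The model.** For $|s|\le1$, the Schur complement of the last entry of $R(s)$ is $I+(1-s^2)\mathbf 1\mathbf 1^\top$, so $R(s)\succ0$. Let $R_0(s)$ be $R(s)$ with its $(1,2)$ and $(2,1)$ entries replaced by $s^2$. The same Schur complement is now $(2-s^2)I$, so $R_0(s)\succ0$, and multiplication verifies that

$$R_0(s)^{-1}=\frac1{2-s^2}\begin{bmatrix}1&0&-s\\0&1&-s\\-s&-s&2+s^2\end{bmatrix}. \tag{11}$$

As $R(\pm1)=R_0(\pm1)$, each $S_j^{-1}$ has exactly the zero pattern of the path. Definition 2.1 holds with $W_j=\operatorname{diag}(S_j)^{1/2}$, $\Lambda_j=W_j^{-1}S_jW_j^{-1}$ and $L_j=0$.

On the unit circle, (1) and (2) give $|\psi_j[x]|^2=2|\phi_{j-1}[x]|^2-|\phi_j[x]|^2$. Therefore $1-\sum_{j\le J}2^{-j}|\psi_j[x]|^2=2^{-J}|\phi_J[x]|^2$, a nonnegative function with mean $2^{-J}$. Taking Fourier coefficients gives the known identity $\sum_j2^{-j}\Psi_j(\tau)=\mathbb 1_{\{\tau=0\}}$. Hence

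$$C(z,\tau)=\tfrac12\Psi_1(\tau)R(1)+\big(\mathbb 1_{\{\tau=0\}}-\tfrac12\Psi_1(\tau)\big)R(-1).$$

The process is thus stationary and Gaussian, with finitely many nonzero autocovariances. Also $\sum_\tau\|S_j\Psi_j(\tau)\|$ is bounded uniformly in $j$.

Put $\gamma(\omega)=|g[e^{i\omega}]|^2$. This continuous function has range $[0,2]$. Since $R$ is affine, the spectral density, normalized to have Fourier coefficients $C(z,\tau)$, is $R(\gamma-1)$. We write $\langle\cdot\rangle$ for the mean over $\omega\in[-\pi,\pi]$.

**The residuals.** We have $C(z,0)=R(0)$. Thus $X_t^{(3)}$ is uncorrelated with $X_t^{(1)}$ and $X_t^{(2)}$, and regression on it leaves their covariance equal to $1$. This proves part 1.

For Remark 3, note that $X^{(3)}$ is white noise of unit variance. By Parseval's identity, regression on the whole of this series leaves lag-zero covariance $1-\langle(\gamma-1)^2\rangle>0$.

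**The projection estimator.** Let $m_r=\langle\gamma^r\rangle$, so that $\kappa_1=m_2$. The projected coefficients at scale 1 are obtained from $X$ by a finite filter with squared gain $\gamma^3/4$. Their covariance is

$$\tfrac14\langle\gamma^3R(\gamma-1)\rangle=\frac{m_3}4R(s_*),\qquad s_*=\frac{m_4}{m_3}-1 .$$

Since $\gamma$ is continuous with range $[0,2]$, we have $0<m_4<2m_3$, and so $|s_*|<1$. The coefficients are Gaussian with finite-range dependence, so as in Section C.1,

$$\widetilde S_1(z)\xrightarrow{P}\frac{m_3}{4m_2}R(s_*)\ne S_1 .$$

By (8) and (11), the constrained fit to a positive multiple of $R(s_*)$ is a positive multiple of $R_0(s_*)^{-1}$. The map $F$ is continuous by (9). The estimated coherence and partial coherence of nodes $1$ and $3$ therefore converge to

$$\frac{s_*}{\sqrt2}<\frac1{\sqrt2}\qquad\text{and}\qquad\frac{s_*}{\sqrt{2+s_*^2}}<\frac1{\sqrt3},$$

where the right-hand sides are the true values. This proves part 2.

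For Haar wavelets, $\gamma=1-\cos\omega$ and $(m_2,m_3,m_4)=(\tfrac32,\tfrac52,\tfrac{35}8)$. Hence $s_*=\tfrac34$, which gives the table in Section 6. □

# References

Basu, S. & Subba Rao, S. (2023), 'Graphical models for nonstationary time series', *Ann. Statist.* **51**, 1453–1483.

Dahlhaus, R. (1997), 'Fitting time series models to nonstationary processes', *Ann. Statist.* **25**, 1–37.

Dahlhaus, R. (2000), 'Graphical interaction models for multivariate time series', *Metrika* **51**, 157–172.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, SIAM.

Dempster, A. P. (1972), 'Covariance selection', *Biometrics* **28**, 157–175.

Eckley, I. A. & Nason, G. P. (2005), 'Efficient computation of the discrete autocorrelation wavelet inner product matrix', *Stat. Comput.* **15**, 83–92.

Isserlis, L. (1918), 'On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables', *Biometrika* **12**, 134–139.

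Jiménez-Varón, C. F., Knight, M. I. & Nunes, M. A. (2026), 'Multiscale dynamic dependence estimation over networks', arXiv:2606.30399, version dated August 16, 2026.

Lauritzen, S. L. (1996), *Graphical Models*, Oxford University Press.

McGonigle, E. T., Killick, R. & Nunes, M. A. (2022), 'Modelling time-varying first and second-order structure of time series via wavelets and differencing', *Electron. J. Stat.* **16**; arXiv:2108.07550.

Nason, G. P., von Sachs, R. & Kroisandt, G. (2000), 'Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum', *J. R. Stat. Soc. B* **62**, 271–292.

Nesterov, Y. (2004), *Introductory Lectures on Convex Optimization*, Kluwer.

Park, T., Eckley, I. A. & Ombao, H. C. (2014), 'Estimating time-evolving partial coherence between signals via multivariate locally stationary wavelet processes', *IEEE Trans. Signal Process.* **62**, 5240–5250.

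Peruzzi, M. (2026), 'Partial correlation networks of Gaussian processes', arXiv:2604.09953.

Sanderson, J., Fryzlewicz, P. & Jones, M. W. (2010), 'Estimating linear dependence between nonstationary time series using the locally stationary wavelet model', *Biometrika* **97**, 435–446.

Vaidyanathan, P. P. (1993), *Multirate Systems and Filter Banks*, Prentice Hall.

Wu, H., Knight, M. I. & Ombao, H. (2026), 'Dynamic cross-scale wavelet coherence', arXiv:2305.10878.
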